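# A sharp threshold for the sketch size in randomized nullspace computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epperly, Park, and Nakatsukasa showed that LOBPCG with a sketched preconditioner converges geometrically to the minimum singular vector of a tall matrix when the distortion of the sketch is small compared with the singular value gap. We determine how far this hypothesis can be relaxed by any algorithm that sees one oblivious $d$-row sketch and then makes adaptive matrix–vector products. For a real $m\times n$ matrix, put $D=\sum_{i<n}\sigma_i^4/(\sigma_i^2-\sigma_n^2)^2$. Fix $\delta,\Delta>1$, let $d=\lfloor\delta n\rfloor$ and $m\ge n^3$, and consider the matrices with $D\le\Delta n$. If $\delta<\Delta$, finding the minimum singular vector to constant accuracy takes $n^{1/4}$ products in the worst case, up to logarithmic factors. If $\delta>\Delta$, then $O(\log^2n)$ products suffice, using a Gaussian sketch and exact arithmetic. For a fixed relative gap $g$, the threshold $\delta=(1+1/g)^2$ separates $O(1)$ products from $\Omega(\log n)$.

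## 1. Introduction

Total least squares and rational approximation both call for the minimum right singular vector $v_{\min}$ of a tall matrix $A\in\mathbb R^{m\times n}$. One approach is to form a sketch $SA$ with $d\ll m$ rows, build a preconditioner from it [16], and iterate using products with $A$ and $A^T$.

Epperly, Park, and Nakatsukasa [9] developed this approach into the RLOBPCG method. Let $\sigma_1\ge\dots\ge\sigma_{n-1}>\sigma_n>0$ be the singular values of $A$. They prove geometric convergence, with dimension-independent constants, when $S$ is a subspace embedding with distortion

$$\eta<\frac{\mathrm{gap}}{2+\mathrm{gap}},\qquad \mathrm{gap}:=\frac{\sigma_{n-1}^2-\sigma_n^2}{\sigma_n^2}.\tag{1.1}$$

For small gaps, this requires $d$ of order $n/\mathrm{gap}^2$. They ask whether the dependence between distortion and gap can be weakened.

We study this question for arbitrary algorithms with the same access to $A$. The answer is governed by the *critical dimension*

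$$D(A):=\sum_{i<n}a_i^2,\qquad a_i:=\frac{\sigma_i^2}{\sigma_i^2-\sigma_n^2}.$$

It satisfies $n-1\le D(A)\le(n-1)(1+1/\mathrm{gap})^2$. Our main result is a lower bound for sketches slightly smaller than this dimension. To show that the constant is sharp, we analyze the following method for slightly larger sketches.

1. **Sketch.** Draw $S\in\mathbb R^{d\times m}$ with independent $N(0,1/d)$ entries, and set $\hat M:=(SA)^T(SA)$.
2. **Shift.** Set $\mu:=(1-d^{-1/2})\lambda_{\min}(\hat M)$ and $P:=(\hat M-\mu I)^{-1}$.
3. **Expand.** Draw a standard Gaussian vector $\omega$. Set $x_{00}:=P\omega$ and $x_{ij}:=P(A^TAx_{i-1,j}+x_{i,j-1})$ for $i+j\ge1$. Terms with a negative index are zero.
4. **Extract.** Let $v_k$ minimize $\|Av\|$ over unit vectors in $\mathcal K_k:=\operatorname{span}\{x_{ij}:i+j<k\}$.

Computing $v_k$ takes $k$ block iterations and $k^2$ products with $A$ or $A^T$.

### 1.1. Illustrative example

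For a large Gaussian embedding, optimally rescaled, condition (1.1) amounts to

$$\frac dn>\left(\frac{\sqrt{1+\mathrm{gap}}+1}{\sqrt{1+\mathrm{gap}}-1}\right)^2.\tag{1.2}$$

The hard test problem in [9] has $n=4000$ singular values, geometrically spaced from $1$ to $10^{-10}$. Here (1.2) asks for $d>1.2\cdot10^5\,n$, far more rows than that matrix has. Evaluating the sum above gives $D(A)\approx4.2\,n$. The difference arises because only a few singular values are near $\sigma_n$.

### 1.2. Summary of theoretical results

We use the following model, in exact real arithmetic.

**Definition 1.1 (Solver).** A *$(d,p)$-solver* draws $S\in\mathbb R^{d\times m}$ from any distribution independent of $A$ and receives $SA$. It then makes at most $p$ adaptive products with $A$ or $A^T$ and returns a unit vector $\hat v$. Its randomness and computation are unrestricted.

**Theorem 1.2 (Below the threshold).** *Fix $1<\delta<\Delta$. Let $n\to\infty$ with $d\le\delta n$, $m\ge n^3$, and $p=o(n^{1/4}/\log^4n)$. There is a distribution on $m\times n$ matrices with $D(A)\le\Delta n$ and bounded condition number for which every $(d,p)$-solver satisfies*

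$$\mathbb E\cos^2\angle(\hat v,v_{\min})\to0.$$

**Theorem 1.3 (Above the threshold).** *For $0<\rho<q<1$, there is a constant $C=C(\rho,q)$ with the following property. If $D(A)\le\rho^2d$, then with probability at least $0.99$ the method above satisfies, for all $k\ge1$,*

$$1-\frac{\sigma_n^2}{\|Av_k\|^2}\le Cq^{2k},\qquad \sin^2\angle(v_k,v_{\min})\le C\Big(1+\frac1{\mathrm{gap}}\Big)q^{2k}.$$

For a class of matrices, let $p_*$ be the least $p$ for which some $(d,p)$-solver achieves $\sin\angle(\hat v,v_{\min})\le1/2$ with probability at least $0.9$ on each member.

**Corollary 1.4 (Phase transition).** *Fix $\delta,\Delta>1$, and let $d=\lfloor\delta n\rfloor$ and $m\ge n^3$. For the class $D(A)\le\Delta n$ and all large $n$,*

$$\begin{aligned}c\,n^{1/4}/\log^4n\le p_*&\le C\,n^{1/4}\log^2n&&\text{if }\delta<\Delta,\\ p_*&\le C\log^2n&&\text{if }\delta>\Delta,\end{aligned}$$

*where $c,C>0$ depend only on $\delta$ and $\Delta$.*

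There is also a sharp threshold when only the gap is prescribed.

**Theorem 1.5 (Fixed gap).** *Fix $g>0$ and $\delta>1$. Let $d=\lfloor\delta n\rfloor$ and $m\ge Kn$, for a sufficiently large $K=K(g,\delta)$. For the class $\mathrm{gap}\ge g$, we have $p_*=O(1)$ if $\delta>(1+1/g)^2$, and $p_*=\Omega(\log n)$ if $\delta<(1+1/g)^2$.*

Thus a dimension-independent guarantee stated in terms of the gap can improve on (1.2) by the factor $(1+(1+g)^{-1/2})^4<16$, and no further.

The quantity $D$ is known in random matrix theory. The condition $d>D$ is the asymptotic criterion for a sample eigenvalue to separate from the bulk [1, 2], and the same sum appears in the analysis of sketched pseudoinverses [13]. Those results concern the sketch alone, whose failure can be easy to repair: if $\sigma_1=\dots=\sigma_{n-1}$, a few products determine $v_{\min}$. The matrix–vector lower bounds of [5, 8, 17] do not apply either, since a sketch with $d>n$ rows already counts as more than $n$ products. The rate in Theorem 1.3 can be taken arbitrarily close to $\sqrt{D/d}$, which parallels the least-squares rate $\sqrt{n/d}$ [12].

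Our results have limitations. The lower bounds are worst-case statements about a class, and they do not cover algorithms that read the entries of $A$. Theorem 1.3 concerns the method above rather than RLOBPCG. It also uses a dense Gaussian sketch, which is expensive to form, so it does not give a faster running time.

### 1.3. Roadmap

Section 2 proves the lower bounds by hiding a small Wishart matrix from the sketch. Section 3 proves the upper bounds by analytic continuation from the sketched problem to the true one.

## 2. Theory: Lower bounds

Constants $c,C>0$ depend only on the fixed parameters and may change from line to line. "With high probability" means probability $1-o(1)$. Two laws are *close* if their total variation distance is $o(1)$. All estimates are uniform over solvers.

### 2.1. Background: Gaussian and Wishart matrices

**Fact 2.1 (Gaussian matrices).** *Let $G\in\mathbb R^{d\times n}$ be standard Gaussian, with $d\ge n$, and put $Z:=G^TG/d$.*

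*(a) [7] A $1$-Lipschitz function of $G$ lies within $t$ of its mean, except with probability $2e^{-t^2/2}$. With the same failure probability, all singular values of $G$ lie within $\sqrt n+t$ of $\sqrt d$.*

*(b) [10] For continuous $\phi$ and standard Gaussian $\zeta\in\mathbb R^n$,*

$$\mathbb E\min_{\|y\|=1}\big(\|Gy\|-\phi(y)\big)\ge\sqrt d-1-\mathbb E\max_{\|y\|=1}\big(\zeta^Ty+\phi(y)\big).$$

*(c) [15] Suppose $n/d\to\gamma\in(0,1)$. For $0<z<z_*:=(1-\sqrt\gamma)^2$, the quantity $d^{-1}\operatorname{tr}(Z-zI)^{-1}$ converges in probability to a limit $h(z)$. This limit increases strictly to $h_*:=\sqrt\gamma/(1-\sqrt\gamma)$ as $z\uparrow z_*$.*

*(d) [11] If $dn=o(m)$, the law of a $d\times n$ corner of a Haar orthogonal $m\times m$ matrix is close to that of $G/\sqrt m$.*

The next result is due to Braverman et al. [5]; see [18, sec. 4] for rectangular factors.

**Fact 2.2 (Hidden Wishart matrix).** *Let $\Gamma\in\mathbb R^{(r-1)\times r}$ be standard Gaussian. Make $j<r-1$ adaptive products of $\Gamma^T\Gamma$ with orthonormal vectors. Given the queries and answers, the Schur complement of $\Gamma^T\Gamma$ on the orthogonal complement of the queries has the law of $\tilde\Gamma^T\tilde\Gamma$, with $\tilde\Gamma\in\mathbb R^{(r-1-j)\times(r-j)}$ standard Gaussian.*

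**Lemma 2.3 (Wishart null vector).** *Let $w$ be a unit null vector of $\Gamma$. If an algorithm returns a unit vector $\hat w$ after fewer than $t\le r/2$ products with $\Gamma^T\Gamma$, then*

$$\mathbb P\{(\hat w^Tw)^2\ge s\}\le2t\,e^{-sr/(4t)}.$$

*Moreover, $\operatorname{tr}(\Gamma\Gamma^T)^{-1}=O_P(r)$.*

*Proof.* Append $\hat w$ to the queries, then orthonormalize and pad to obtain $x_1,\dots,x_t$. Let $u_j$ be the normalized projection of $w$ orthogonal to $x_1,\dots,x_j$. It is the null vector of the Schur complement. Given the first $j$ answers, it is therefore a uniform direction in a space of dimension at least $r/2$. Hence $(x_{j+1}^Tu_j)^2\ge s/t$ with probability at most $2e^{-sr/(4t)}$. The first claim follows because $(\hat w^Tw)^2\le\sum_{j<t}(x_{j+1}^Tu_j)^2$.

For an independent standard Gaussian $\zeta$, the form $\zeta^T(\Gamma\Gamma^T)^{-1}\zeta$ has the law of $\|\zeta\|^2/\chi^2_2$, so it is $O_P(r)$. Given $\Gamma$, it exceeds half the trace with probability at least $1/12$, by the Paley–Zygmund inequality. This gives the second claim. ∎

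### 2.2. Reduction to the Gram matrix

**Lemma 2.4.** *Let $A=QA_0$, where $A_0=\begin{bmatrix}M^{1/2}\\0\end{bmatrix}$ has $m\ge n^3$ rows and $Q$ is Haar orthogonal. Consider a $(d_0,p)$-solver with $d_0+p\le d=O(n)$. Some procedure receives $X=GM^{1/2}$, makes at most $p$ products with $M$, and has an output law close to the solver's, uniformly in $M\succ0$.*

*Proof.* Treat the sketch as $d_0$ products with $A^T$. Draw a standard Gaussian $S_0\in\mathbb R^{d\times m}$. We sample $Q$ lazily, writing $\mathcal L$ for the subspace on which it has been defined.

To answer $Ax$, map the direction of $A_0x$ orthogonal to $\mathcal L$ to a uniform direction orthogonal to $Q\mathcal L$. To answer $A^Ty$, take an unused row of $S_0$, and map its direction orthogonal to $\mathcal L$ to the direction of $y$ orthogonal to $Q\mathcal L$. No extension is made if $A_0x\in\mathcal L$ or $y\in Q\mathcal L$, respectively. These rules reproduce the conditional laws of a Haar matrix.

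The space $\mathcal L$ is spanned by vectors $A_0x$ and rows of $S_0$. Every answer can therefore be computed from the products $Mx$ and the matrices $S_0A_0$ and $S_0S_0^T$. Finally, $S_0=(S_0S_0^T)^{1/2}O$, where the factors are independent and $O$ consists of $d$ rows of a Haar matrix. By Fact 2.1(d), we may replace $OA_0$ by $X/\sqrt m$. ∎

### 2.3. Hiding a matrix from the sketch

Planting a spike below the spectral threshold is a familiar device; see, for example, [3]. We plant many spikes, and choose their law so that they are nearly Gaussian *conditional on the sketch*.

Let $d=\lceil\delta n\rceil$ and $\gamma=1/\delta$. Since $(1+1/h_*)^2=\delta<\Delta$, we can fix $0<z_0<z_1<z_*$ and $\epsilon>0$ so that $h_i:=h(z_i)$ satisfy

$$2\epsilon<h_0<h_1-\epsilon,\qquad\Big(1+\frac1{h_0-2\epsilon}\Big)^2<\Delta.\tag{2.1}$$

Put $\beta:=(z_1-z_0)/2$. For $H\in\mathbb R^{n\times r}$ and $X\in\mathbb R^{d\times n}$, write $M_H:=(I+HH^T)^{-1}$ and $\hat M:=X^TX/d$. Define

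$$\mathcal H:=\{H:\|H\|^2\le h_1\},$$

$$\mathcal X:=\{X:z_1I\preceq\hat M\preceq4I,\ |d^{-1}\operatorname{tr}(\hat M-z_0I)^{-1}-h_0|\le\epsilon\}.$$

Let $0\preceq W\preceq I$ be an $r\times r$ matrix with orthonormal eigenpairs $(b_j,w_j)$, $0\le j<r$. Let $\mathcal J_W$ be the law on $\mathcal X\times\mathcal H$ with density proportional to

$$\exp\Big(-\tfrac12\|X\|_F^2-\tfrac12\|XH\|_F^2-\tfrac d2\operatorname{tr}\big(H(\beta W-z_0I)H^T\big)\Big),$$

and let $\pi_W$ be its $H$-marginal.

For $X\in\mathcal X$, put $C_j:=(\hat M-z_0I+\beta b_jI)^{-1}$. Let $\mathcal N_{X,W}$ be the law of $H$ under which the vectors $Hw_j\sim N(0,C_j/d)$ are independent. Finally, let $\nu_W$ be the law on $\mathcal X$ with density proportional to $e^{-\|X\|_F^2/2}\prod_j(\det C_j)^{1/2}$.

**Lemma 2.5 (Two orders of sampling).** *Uniformly in $W$, $r\le n^{1/4}$, and $X\in\mathcal X$, we have $\mathcal N_{X,W}(\mathcal H)=1-o(1)$. Moreover, $\mathcal J_W$ is uniformly close to each of the following laws:*

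*(i) draw $H\sim\pi_W$, then set $X=GM_H^{1/2}$;*

*(ii) draw $X\sim\nu_W$, then draw $H\sim\mathcal N_{X,W}$.*

*Proof.* On $\mathcal X$ we have $\frac15I\preceq C_j\preceq\frac1{2\beta}I$. Under $\mathcal N_{X,W}$, in the basis $(w_j)$,

$$H^TH=\operatorname{diag}(\bar\theta_j)+E,\qquad\bar\theta_j:=d^{-1}\operatorname{tr}C_j\le h_0+\epsilon,\qquad\mathbb EE_{ij}^2\le C/n.\tag{2.2}$$

Thus $\mathbb E\|E\|_F^2\le Cr^2/n\to0$, which gives the first claim.

Under $\mathcal J_W$, the law of $H$ given $X$ is $\mathcal N_{X,W}$ conditioned on $\mathcal H$. The $X$-marginal is $\nu_W$ reweighted by $\mathcal N_{X,W}(\mathcal H)$. This proves closeness to (ii).

Similarly, the law of $X$ given $H$ is that of $GM_H^{1/2}$ conditioned on $\mathcal X$. It remains to show that $GM_H^{1/2}\in\mathcal X$ with high probability, uniformly in $H\in\mathcal H$.

With high probability, $(z_1+c)I\preceq Z\preceq4I$, and then $\hat M=M_H^{1/2}ZM_H^{1/2}\preceq4I$. The inequality $\hat M\succeq z_1I$ is equivalent to $Z-z_1I\succeq z_1HH^T$, that is, to

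$$z_1\|H^T(Z-z_1I)^{-1}H\|\le1.\tag{2.3}$$

Condition on the spectrum of $Z$. By orthogonal invariance, the compression of $(Z-z_1I)^{-1}$ to a fixed $r$-dimensional subspace has mean $n^{-1}\operatorname{tr}(Z-z_1I)^{-1}I$, and its entries have variance $O(1/n)$. The compression is therefore $(h_1/\gamma)I+o_P(1)$. Since $z_1h_1^2<z_*h_*^2=\gamma$, inequality (2.3) holds with high probability.

Finally, the resolvents of $\hat M$ and $Z$ at $z_0$ are bounded and differ by a matrix of rank at most $2r$. Fact 2.1(c) gives the trace condition. ∎

### 2.4. Proof of Theorem 1.2

Increase $\delta$ slightly, keeping $\delta<\Delta$, so that $d=\lceil\delta n\rceil$ exceeds the solver's sketch size by at least $p$. Choose $r$ with

$$(p+1)\log^4n=o(r),\qquad r=o(n^{1/4}).$$

Let $\ell=\lceil C\log n\rceil$ for a large constant $C$, and define

$$\varphi(x):=\frac1{1+h_1}\sum_{i<\ell}\Big(\frac{h_1-x}{1+h_1}\Big)^i.$$

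On $[0,h_1]$, this polynomial is decreasing and satisfies $(1+x)\varphi(x)=1+O(n^{-10})$.

Draw $W:=\Gamma^T\Gamma/(9r)$, with null vector $w_0$. Then $W\preceq I$ with high probability, and we ignore the complementary event. Draw $H\sim\pi_W$, and let $A$ be as in Lemma 2.4 with $M=\varphi(HH^T)$. Its condition number is bounded, and $v_{\min}$ is the top left singular vector of $H$.

**Step 1: The input belongs to the class.** By Lemma 2.5, we may use law (ii). Put $B:=\operatorname{diag}(\bar\theta_0-\bar\theta_j)_{j\ge1}$. Since

$$\bar\theta_0-\bar\theta_j=\beta b_j\,d^{-1}\operatorname{tr}(C_0C_j)\ge cb_j,$$

Lemma 2.3 gives $\operatorname{tr}B^{-1}=O_P(r^2)=o_P(\sqrt n)$.

Partition $E$ into its corner $E_{00}$, the column $e$ below it, and the trailing block $E'$. Consider the three quantities

$$|E_{00}|\,\|B^{-1}\|,\qquad\|B^{-1/2}E'B^{-1/2}\|_F,\qquad\|B^{-1/2}\|\,\|B^{-1/2}e\|.$$

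By (2.2), each has conditional second moment at most $C(\operatorname{tr}B^{-1})^2/n$. Hence each is $o_P(1)$.

Let $\theta_0\ge\theta_1\ge\cdots$ be the eigenvalues of $H^TH$, and let $T$ be its trailing block. As $\theta_0\ge\bar\theta_0+E_{00}$, with high probability $\theta_0\ge h_0-2\epsilon$ and

$$\theta_0I-T\succeq B+E_{00}I-E'\succeq B/2.$$

Interlacing gives $\sum_{j\ge1}(\theta_0-\theta_j)^{-1}\le2\operatorname{tr}B^{-1}$. Consequently,

$$D(M_H^{1/2})=(n-r)\Big(1+\frac1{\theta_0}\Big)^2+\sum_{j\ge1}\Big(\frac{1+\theta_0}{\theta_0-\theta_j}\Big)^2\le n\Big(1+\frac1{h_0-2\epsilon}\Big)^2+o_P(n).$$

Replacing $M_H$ by $\varphi(HH^T)$ changes each $1/a_i$ by $O(n^{-10})$. By (2.1), $D(A)\le\Delta n$ with high probability.

The top eigenvector of $H^TH$ is proportional to $(1,(\theta_0I-T)^{-1}e)$. Its second block has norm at most $2\|B^{-1/2}\|\|B^{-1/2}e\|=o_P(1)$. Up to sign, therefore,

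$$v_{\min}=\theta_0^{-1/2}Hw_0+o_P(1).\tag{2.4}$$

**Step 2: Simulation from products with $W$.** The laws of $G\varphi(HH^T)^{1/2}$ and $GM_H^{1/2}$ are close. By Lemmas 2.4 and 2.5, we may replace the solver by a procedure that receives $X$ and makes $p$ products with $\varphi(HH^T)$, where $(X,H)$ has law (ii).

Put $R:=(\hat M-z_0I)^{-1}$, so that $\|\beta R\|\le1/2$ on $\mathcal X$. The law $\nu_W$ depends on $W$ only through

$$\sum_j\log\det C_j=r\log\det R+\sum_{i\ge1}\frac{(-1)^i}i\operatorname{tr}\big((\beta R)^i\big)\operatorname{tr}(W^i).$$

Let $\alpha(W)$ list the traces $\operatorname{tr}(W^i)$ for $i\le\ell$, rounded down to multiples of $n^{-2}$. There are at most $n^{3\ell}$ possible lists. Truncating the series and using these rounded values changes it by at most $n^{-1}+nr2^{-\ell}=o(1)$, uniformly on $\mathcal X$. Thus $\nu_W$ is close to a law $\tilde\nu_\alpha$ determined by $\alpha=\alpha(W)$.

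For a standard Gaussian $\Omega\in\mathbb R^{n\times r}$, the matrix

$$d^{-1/2}\sum_{i\ge0}\binom{-1/2}iR^{1/2}(\beta R)^i\,\Omega\,W^i$$

has law $\mathcal N_{X,W}$. Let $\tilde H$ be its truncation to $i\le\ell$. In the eigenbases of $R$ and $W$, truncation multiplies each of $nr$ independent Gaussian entries by $1+O(2^{-\ell})$. Hence the law of $\tilde H$ is close to $\mathcal N_{X,W}$.

Given $X$ and $\Omega$, a product with $\tilde H$ costs $\ell$ products with $W$. By Horner's rule, so does a product with $\tilde H^T$.

**Step 3: The simulation cannot find $w_0$.** For each list $\alpha$, define an algorithm for the Wishart problem. It draws $X\sim\tilde\nu_\alpha$ and $\Omega$, runs the procedure on $\varphi(\tilde H\tilde H^T)$, and returns a unit vector $\hat w_\alpha$ parallel to $\tilde H^T\hat v$. It makes fewer than $t=2(p+1)\ell^2$ products with $W$.

Since $\log^2n=o(r/t)$, Lemma 2.3 gives, for every fixed $s>0$,

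$$\mathbb P\Big\{\max_\alpha(\hat w_\alpha^Tw_0)^2\ge s\Big\}\le n^{3\ell}\cdot2t\,e^{-sr/(4t)}\to0.$$

For $\alpha=\alpha(W)$, the law of $(W,\tilde H,\hat v)$ is close to that of $(W,H,\hat v)$ in the original experiment. Hence $\hat v^THw_0=o_P(1)$, and (2.4) gives $\hat v^Tv_{\min}=o_P(1)$. Conditioning the input on the high-probability events $W\preceq I$ and $D(A)\le\Delta n$ completes the proof. ∎

### 2.5. Proof of Theorem 1.5

The upper bound follows from Theorem 1.3, since $D(A)\le(n-1)(1+1/g)^2$. For the lower bound, we combine Lemma 2.5 with an information recursion in the style of [17].

Take $\Delta=(1+1/g)^2$, $r=1$, and $W=0$. Draw $H\sim\pi_0$. Give $A$ a block of $Kn$ independent $N(0,M_H)$ rows, and pad it with zeros. By (2.1) and (2.2), with high probability $\|H\|^2\ge h_0-2\epsilon>g$. Also $\|A^TA/(Kn)-M_H\|\le CK^{-1/2}$ with high probability. For large $K$, the Weyl and Davis–Kahan theorems give $\mathrm{gap}\ge g$ and $\sin\angle(v_{\min},H)\le0.1$. It suffices to show that $\hat v^TH=o_P(1)$ when $p\le c\log n$.

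Fix the solver's randomness. After a rotation of the nonzero rows, its sketch is determined by the first $d$ rows $X$, which we reveal. Each product with $A$ or $A^T$ then needs one product with the remaining block $Y$ or its transpose. At a cost of $o(1)$ in probability, assume $(X,H)\sim\mathcal J_0$.

Suppose that after $t$ products the left queries span a space of dimension $j\le t$, and the right queries have orthonormal basis $V_t$. In a suitable basis, the solver has seen $j$ rows of $Y$ and the $V_t$-coordinates of the others. Since $M_H\preceq I$, the likelihood ratio of these answers against a standard Gaussian $Y$ is at most

$$(\det M_H)^{-j/2}\det(V_t^TM_HV_t)^{-Kn/2}\le(1+h_1)^{t/2}\exp\big(Kn\|V_t^TH\|^2/2\big).$$

Here we used $\det(V_t^TM_HV_t)\ge(1+\|V_t^TH\|^2)^{-1}$.

Put $s_t:=n\,\mathbb E\|V_t^TH\|^2$. The mutual information $I_t$ between $H$ and the first $t$ answers, given $X$, is at most the expected log-likelihood ratio. Thus $I_t\le C(t+s_t)$.

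Given $X$, the vector $H$ is Gaussian with covariance at most $CI/n$, conditioned on an event of high probability. So $\mathbb E[e^{cn(x^TH)^2}\mid X]\le4$ for every unit vector $x$. By the Donsker–Varadhan inequality, every unit vector $x$ computed from $X$ and the first $t$ answers satisfies $cn\,\mathbb E(x^TH)^2\le I_t+\log4$.

It follows that $s_{t+1}\le s_t+C(1+t+s_t)$, with $s_0=0$. Therefore $n\,\mathbb E(\hat v^TH)^2\le C^{p+1}$, which is $o(n)$ for $p\le c\log n$. ∎

## 3. Theory: Upper bounds

We bound an adjugate rather than an inverse, which avoids any need to prove invertibility at complex parameters. The use of second moments of characteristic polynomials is inspired by [4]. Throughout, $G$ and $Z$ are as in Fact 2.1.

### 3.1. Moments of a random determinant

For $L\in\mathbb C^{n\times n}$ and $\tau,\xi\in\mathbb C$, define

$$f(L):=\xi^de^{d(1-\xi)}\det(L-\tau I+\tau Z/\xi).$$

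This function is entire in $\xi$ because $d\ge n$.

**Lemma 3.1.** *Suppose $L$ is invertible and $T:=\tau L^{-1}$ satisfies $\|T\|_F^2\le\theta d$, where $\theta<1$.*

*(a) If $|\operatorname{tr}T-d(1-\xi)|\le s\sqrt d$, then $\mathbb E|f(L)/\det L|^2\le C(\theta,s)$.*

*(b) Let $K$ be sufficiently large in terms of $\theta$, and let $d\ge K$. If $T$ is real diagonal, $\operatorname{tr}T=d(1-\xi)$, and $\|T\|\le\sqrt d/K$, then $\mathbb Ef(L)/\det L\ge1/2$.*

*Proof.* By continuity, assume $\tau\xi\ne0$. We first derive a known duality, the fermionic case of superbosonization [14].

Let $b\in\{1,2\}$. Given matrices $C_1,\dots,C_b$ and nonzero scalars $\xi_1,\dots,\xi_b$, put

$$J=\bigoplus_{j\le b}\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad\Xi=\bigoplus_{j\le b}\begin{bmatrix}0&\xi_j\\-\xi_j&0\end{bmatrix},\quad\mathbf C=\bigoplus_{j\le b}\begin{bmatrix}0&C_j\\-C_j^T&0\end{bmatrix}.$$

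Let $dU$ be the law of $U=VJV^T$, where $V$ is Haar unitary. Write $\langle U,X\rangle=\sum_{i<j}U_{ij}X_{ij}$, and choose signs so that $\operatorname{Pf}J=\operatorname{Pf}(J\otimes I)=1$. Define

$$\Psi(X):=\int e^{d\langle U,X\rangle}(\operatorname{Pf}U)^{-d}\,dU.$$

Invariance gives $\Psi(V^TXV)=(\det V)^d\Psi(X)$ for unitary $V$, and hence for all complex $V$ by analyticity. Thus $\Psi(X)=\Psi(J)(\operatorname{Pf}X)^d$ for antisymmetric $X$. We claim that

$$\Psi(J)\,\mathbb E\prod_{j\le b}\xi_j^d\det(C_j+Z/\xi_j)=\int e^{d\langle U,\Xi\rangle}(\operatorname{Pf}U)^{-d}\operatorname{Pf}(\mathbf C+U\otimes I)\,dU.\tag{3.1}$$

To see this, use the Berezin formula $\operatorname{Pf}\mathbf B=\int e^{\chi^T\mathbf B\chi/2}d\chi$, where $\chi$ consists of $2b$ vectors $\chi_i$ of anticommuting variables. Put $Q_{ij}=\chi_i^T\chi_j$. On the left side, each row $\zeta^T$ of $G$ contributes

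$$\mathbb E\prod_{j\le b}\Big(\xi_j+d^{-1}(\zeta^T\chi_{2j-1})(\zeta^T\chi_{2j})\Big)=\operatorname{Pf}(\Xi+Q/d),$$

by Wick's formula. The left side of (3.1) is therefore $\int e^{\chi^T\mathbf C\chi/2}\Psi(\Xi+Q/d)\,d\chi$. Since $\langle U,Q\rangle=\chi^T(U\otimes I)\chi/2$, integrating over $\chi$ proves (3.1).

*Part (a).* Take $b=2$, $C_1=\overline{C_2}=T^{-1}-I$, and $\xi_1=\overline{\xi_2}=\xi$. Put $Y:=U-J$ and $B:=(\mathbf C+J\otimes I)^{-1}(Y\otimes I)$. Block multiplication gives

$$|\operatorname{Pf}(\mathbf C+U\otimes I)|=|\det T|^{-2}|\det(I+B)|^{1/2},$$

$$\operatorname{tr}B=2Y_{12}\operatorname{tr}T+2Y_{34}\overline{\operatorname{tr}T},\qquad\|B\|_F=\|T\|_F\|Y\|_F.$$

Unitarity of $U$ gives $\operatorname{Re}(Y_{12}+Y_{34})=-\|Y\|_F^2/4$. Apply the inequality

$$|\det(I+B)|\le\exp\big(\operatorname{Re}\operatorname{tr}B+\|B\|_F^2/2\big)\tag{3.2}$$

in (3.1) to obtain

$$\mathbb E\Big|\frac{f(L)}{\det L}\Big|^2\le\frac{e^{2d}}{|\Psi(J)|}\int\exp\Big(-\tfrac14(1-\theta)d\|Y\|_F^2+s\sqrt d\,\|Y\|_F\Big)dU.$$

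The matrices $U$ form a compact six-dimensional manifold, so the integral is at most $C(\theta,s)d^{-3}$.

To estimate $\Psi(J)$, write $U=Je^{\mathrm iE}$ near $J$, with $E$ Hermitian and $JE$ antisymmetric. The integrand is

$$e^{2d}\exp\big(\tfrac d2\operatorname{tr}(e^{\mathrm iE}-I-\mathrm iE)\big)=e^{2d}\exp\big(-\tfrac d4\|E\|_F^2+O(d\|E\|^3)\big).$$

Its modulus is $e^{2d-d\|Y\|_F^2/4}$ on the whole manifold. Rescaling $E$ by $\sqrt d$ and using dominated convergence gives $\Psi(J)\sim c\,e^{2d}d^{-3}$ with $c>0$. This proves (a) for large $d$. For bounded $d$, the ratio $f(L)/\det L$ is a polynomial in $Z$ of bounded degree with bounded coefficients, so (a) also holds.

*Part (b).* Take $b=1$, so that $U=uJ$ with $u$ uniform on the unit circle. Then (3.1) reads

$$\frac{\mathbb Ef(L)}{\det L}=\frac{\int e^{d(u-1)}u^{-d}\prod_i\big(1+T_{ii}(u-1)\big)e^{-T_{ii}(u-1)}\,|du|}{\int e^{d(u-1)}u^{-d}\,|du|}.$$

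Substitute $u=e^{\mathrm ix/\sqrt d}$. By (3.2), both integrands are bounded by $e^{-cx^2}$. As $K\to\infty$, the upper integrand is $e^{-(1-\|T\|_F^2/d)x^2/2}+o(1)$, uniformly for bounded $x$. The ratio is therefore $(1-\|T\|_F^2/d)^{-1/2}+o(1)$, which exceeds $1/2$ for large $K$. ∎

### 3.2. Locating the shift

Assume $D(A)\le\rho^2d$. Scale so that $\sigma_n=1$, and work in the basis of right singular vectors. Then $M:=A^TA$ is diagonal and $\hat M=M^{1/2}ZM^{1/2}$. Put

$$\Lambda:=I-M^{-1}=\operatorname{diag}(1/a_1,\dots,1/a_{n-1},0),\qquad\kappa_0:=\frac1d\sum_{i<n}a_i\le\rho^2.$$

**Lemma 3.2.** *With probability at least $0.999$, we have $|\lambda_{\min}(\hat M)-(1-\kappa_0)|\le C(\rho)/\sqrt d$.*

*Proof.* For bounded $d$, use $0\le\lambda_{\min}(\hat M)\le Z_{nn}$ and Markov's inequality. Now let $d$ be large. Since $n\le\rho^2d+1$, we have $\sigma_{\min}(G)\ge c\sqrt d$ with probability tending to one. Define

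$$\phi(y):=\sqrt{d(1-\kappa_0)\,y^TM^{-1}y},\qquad\Phi:=\min_{\|y\|=1}\big(\|Gy\|-\phi(y)\big).$$

For unit $y$, the arithmetic–geometric mean inequality gives $\phi(y)\le\frac12\sqrt d\,(2-\kappa_0-y^T\Lambda y)$. Completing squares,

$$\zeta^Ty+\phi(y)\le|\zeta_n|+\frac1{2\sqrt d}\sum_{i<n}a_i\zeta_i^2+\sqrt d\,(1-\kappa_0/2).$$

The right side has mean at most $1+\sqrt d$. Fact 2.1(b) gives $\mathbb E\Phi\ge-2$.

For the other direction, apply Lemma 3.1 with $\theta=(1+\rho^2)/2$, a large constant $K$, and

$$L=\Lambda+Kd^{-1/2}\operatorname{diag}(1,\dots,1,-1),\qquad\tau=1,\qquad\xi=1-d^{-1}\operatorname{tr}L^{-1}.$$

The hypotheses hold because $\|L^{-1}\|\le\sqrt d/K$ and $\|L^{-1}\|_F^2\le D(A)+d/K^2$. Also $0\le\xi-(1-\kappa_0)\le(K+1)/\sqrt d$.

By the two moment bounds and Cauchy–Schwarz, $f(L)/\det L>0$ with probability at least $c$. Since $\det L<0$, the symmetric matrix $L-I+Z/\xi$ then has a negative eigenvalue. A corresponding unit eigenvector satisfies $\|Gy\|^2\le\phi(y)^2+C\sqrt d$. If also $\sigma_{\min}(G)\ge c\sqrt d$, this implies $\Phi\le C$.

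Thus $\mathbb E\Phi\ge-2$ and $\mathbb P\{\Phi\le C\}\ge c$. As $\Phi$ is $1$-Lipschitz, concentration gives $|\Phi|\le C$ with probability at least $0.9999$. The lemma follows from $\sigma_{\min}(G)\ge c\sqrt d$ and the identity

$$\lambda_{\min}(\hat M)=(1-\kappa_0)\min_{\|y\|=1}\|Gy\|^2/\phi(y)^2.\qquad∎$$

### 3.3. Proof of Theorem 1.3

By Lemma 3.2, the number $\hat\kappa:=1-\mu$ satisfies $|\hat\kappa-\kappa_0|\le s/\sqrt d$ with probability at least $0.999$, for some $s=s(\rho)$. For complex $\tau$ and $\kappa$, put $\xi:=1-\tau\kappa$ and

$$F:=\Lambda-\tau I+\tau Z/\xi,\qquad N(\tau,\kappa):=\Big(\prod_{i<n}a_i\Big)\xi^de^{d(1-\xi)}\operatorname{adj}F.$$

The function $N$ is entire, and $N(0,\kappa)=e_ne_n^T$.

**Step 1: The adjugate is bounded.** Fix $R\in(1/q,1/\rho)$ and $\epsilon>0$ with $R^2(\rho^2+2\epsilon^2)<1$. We claim that

$$\mathbb E\|N(\tau,\kappa)\|_F^2\le C\qquad\text{when }|\tau|=R,\ |\kappa-\kappa_0|=2s/\sqrt d.\tag{3.3}$$

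Set $a_n:=\epsilon\sqrt d$ and $L_\pm:=\Lambda\pm a_n^{-1}e_ne_n^T$. Define $N_\pm$ by replacing $\Lambda$ with $L_\pm$. Cofactors are affine in each entry, so $N=(N_++N_-)/2$, and for any $t\ne0$,

$$(N_\pm)_{ij}=\Big(\prod_{l<n}a_l\Big)\frac{f(L_\pm+te_je_i^T)-f(L_\pm)}t.$$

Choose $t=a_n/(a_ia_j)$ if $i\ne j$, and $t=(L_\pm)_{ii}$ if $i=j$. Each argument $L$ of $f$ then satisfies

$$\|L^{-1}\|_F^2\le D(A)+2a_n^2,\qquad|\operatorname{tr}L^{-1}-d\kappa_0|\le2\sqrt d,\qquad|\det L|\prod_{l<n}a_l\le2/a_n.$$

Lemma 3.1(a) bounds $\mathbb E|N_{ij}|^2$ by $Ca_i^2a_j^2/d^2$ for $i\ne j$, and by $Ca_i^2/d$ for $i=j$. Since $\sum_{i\le n}a_i^2\le d$, summing proves (3.3).

Put $y(\tau,\kappa):=N(\tau,\kappa)M^{-1/2}\omega$, and note that $\|M^{-1/2}\|=1$. Cauchy's formula in two variables and Markov's inequality give, with probability at least $0.999$,

$$\|y(\tau,\kappa)\|\le C\qquad\text{for all }|\tau|\le1/q,\ |\kappa-\kappa_0|\le s/\sqrt d.$$

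This bound is uniform, so it applies at the random value $\hat\kappa$. Also $y(0,\hat\kappa)=\omega_ne_n$, and $|\omega_n|\ge10^{-3}$ with probability at least $0.999$. Assume all three events.

**Step 2: The trial space contains the Taylor coefficients.** For $\kappa=\hat\kappa$,

$$M^{1/2}FM^{1/2}=\frac\tau\xi\big(\hat M-\mu I-\alpha_1M-\alpha_2I\big),\qquad\alpha_1=\frac{\xi(\tau-1)}\tau,\quad\alpha_2=\frac{1-\tau}\tau.$$

Both $\alpha_1$ and $\alpha_2$ vanish at $\tau=1$. Near this point, the recurrence for $x_{ij}$ gives

$$(\hat M-\mu I-\alpha_1M-\alpha_2I)^{-1}\omega=\sum_{i,j\ge0}\alpha_1^i\alpha_2^jx_{ij}.$$

Hence $y(\tau,\hat\kappa)$ is an analytic scalar multiple of $M^{1/2}\sum\alpha_1^i\alpha_2^jx_{ij}$. Let $\Pi$ project orthogonally onto $(M^{1/2}\mathcal K_k)^\perp$. Then $\Pi y(\tau,\hat\kappa)$ vanishes to order at least $k$ at $\tau=1$.

**Step 3: Continuation to $\tau=0$.** The function $q(\tau-1)/(1-q^2\tau)$ has modulus one on $|\tau|=1/q$ and modulus $q$ at zero. Divide $\Pi y$ by its $k$th power and apply the maximum principle. This gives $\|\Pi e_n\|\le Cq^k$.

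Write $(I-\Pi)e_n=M^{1/2}x$ with $x\in\mathcal K_k$. Then $x_n=\|Ax\|^2=1-\|\Pi e_n\|^2$. If $x\ne0$, it follows that

$$\frac1{\|Av_k\|^2}\ge\frac{\|x\|^2}{\|Ax\|^2}\ge1-\|\Pi e_n\|^2.$$

The inequality between the outer terms is trivial if $x=0$. This proves the first bound. The second follows from $\|Av_k\|^2\ge1+\mathrm{gap}\cdot\sin^2\angle(v_k,v_{\min})$. ∎

### 3.4. Proof of Corollary 1.4

The lower bound follows from Theorem 1.2. Every matrix in the class satisfies $1+1/\mathrm{gap}\le\sqrt{\Delta n}$. When $\delta>\Delta$, Theorem 1.3 therefore gives the required accuracy with $k=O(\log n)$, at a cost of $k^2$ products.

For any fixed $\delta>1$, a Gaussian sketch satisfies $c_1M\preceq\hat M\preceq c_2M$ with high probability, for known constants $c_1,c_2>0$. For a suitable $\ell=O(\log n)$, the symmetric matrix

$$B:=\sum_{i<\ell}(I-c_1\hat M^{-1}M)^i\,c_1\hat M^{-1}$$

satisfies $(1-n^{-2})M^{-1}\preceq B\preceq M^{-1}$. Its top eigenvalue has relative gap at least $cn^{-1/2}$, and its top eigenvector is within $o(1)$ of $v_{\min}$. The Lanczos method from a Gaussian start approximates this eigenvector in $O(n^{1/4}\log n)$ steps. Each step costs $O(\log n)$ products. ∎

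## 4. Conclusion

For very tall matrices with critical dimension at most $\Delta n$, and sketches with $\delta n>n$ rows, the worst-case cost of finding the minimum singular vector drops at $\delta=\Delta$ from about $n^{1/4}$ products to polylogarithmically many. A Gaussian sketch attains this threshold, and no oblivious sketch or adaptive iteration improves on it.

Three questions remain. First, does Theorem 1.3 extend to fast sparse embeddings? Second, can its $k^2$ products be reduced to $O(k)$ by a numerically stable method? Third, what are the correct logarithmic factors in Corollary 1.4, and what happens at $\delta=\Delta$?
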